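# THE EXACT STABILITY LIMIT OF STEEPEST DESCENT AT DEGENERATE MINIMA OF CONVEX ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al'ber's scheme for $F(x)=0$ has a step parameter $\tau$, and for $\tau=2$ it is Kantorovich's steepest descent. Let $F$ be the gradient of a convex analytic function on $\mathbb R^N$. At every zero of multiplicity $k$, isolated or not, we prove that the scheme is locally convergent for $0<\tau<4k$ and unstable for $\tau>4k$. For a nonpotential analytic $F$ whose derivative is sectorial with angle $\theta$, it is locally convergent for $0<\tau<4k\cos^2\theta$, and this bound is best possible when $k=1$. We estimate the rate and, for $\tau<4$, give polynomials attaining the exponent. Three examples show that weakening the hypotheses can destroy stability for every $\tau$.

---

Let $F$ map a neighborhood of the origin of $\mathbb R^N$ into $\mathbb R^N$, with $F(0)=0$. For the equation

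$$F(x)=0 \tag{1}$$

we study the process

$$x^{n+1}=x^n-\alpha(x^n)F(x^n),\qquad \alpha=\frac{\tau}{2}\,\frac{\|F\|^2}{(F'F,F)},\quad \tau>0, \tag{2}$$

which stops if it reaches a solution. Ya. I. Al'ber ⁽¹⁾ introduced it as the Euler scheme for

$$\frac{dx}{dt}=-\frac{\|F\|^2}{(F'F,F)}\,F, \tag{3}$$

along whose trajectories $\|F\|$ decays as $e^{-t}$.

For a linear equation with a symmetric positive definite matrix, $\tau=2$ gives the method of L. V. Kantorovich ⁽²⁾, and convergence for $0<\tau<4$ is known ⁽³⁾. Al'ber proved that the trajectories (3) converge under the condition

$$|(F'F,F)|^m\ge c\|F\|^2,\qquad m>2/3. \tag{4}$$

He verified (4) at a multiple solution when the lowest Taylor form of $F$ has a definite derivative. His theorem on the process (2), however, needs $m=1$, which excludes multiple solutions. It also needs a small $\tau$: in the linear case above, $\tau<4/\varkappa^2$, where $\varkappa$ is the condition number.

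More recent local results for steps computed from the curvature assume a nonsingular Hessian ⁽⁴⁾ or the Polyak–Łojasiewicz inequality ⁽⁵⁾. Both assumptions exclude a minimum such as that of $y^2+z^4$. Minima with fourth-order growth are treated in ⁽⁶⁾ by a different step rule. For Newton's method at singular solutions, convergence is established in starlike domains under regularity conditions ⁽⁷⁾. I know of no convergence theorem for (2) in a full neighborhood of a general degenerate solution.

Below we determine how far the results of ⁽¹⁾ extend in this direction. For analytic sectorial operators in $\mathbb R^N$, condition (4) holds automatically (Theorem 1), and (2) converges locally for $\tau<4k\cos^2\theta$ (Theorem 2). For potential operators the resulting limit $4k$ is exact for each individual operator (Theorem 3). Theorem 4 is a lower bound for the rate, and Theorem 5 contains the counterexamples. The letters $c,C$ denote positive constants that may depend on $F$ and $\tau$.

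**1. Definition 1.** An operator $F$ is *sectorial with angle* $\theta\in[0,\pi/2)$ in a domain if, at each point, the numerical range of $J=F'(x)$ in $\mathbb C^N$ lies in the sector $|\arg\zeta|\le\theta$.

In this case $J=S^{1/2}(I+T)S^{1/2}$, where $S\ge0$ is the symmetric part of $J$ and $T$ is skew with $\|T\|\le\tan\theta$. Hence, for real $h,v$,

$$(Jh,h)\ge0,\qquad (Jh,v)^2\cos^2\theta\le (Jh,h)(Jv,v). \tag{5}$$

In particular, $(Jh,h)=0$ implies $Jh=0$. Sectoriality is preserved under $C^1$ limits and under passage to $cM^*F(Mx)$, for any real rectangular matrix $M$. The case $\theta=0$ is that of gradients of convex functions.

**Definition 2.** The operator $F$ is *admissible with angle* $\theta$ if it is sectorial with this angle near $0$ and one of the following holds:

- (A) $F$ is analytic and not identically zero;
- (B) $F\in C^\infty$ and $(F(x),x)\ge c\|x\|^L$ near $0$, for some $L$.

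For $v\ne0$, let $\nu(v)\le\infty$ be the order of the zero of $s\mapsto(F(sv),v)$ at $s=0$. Denote by $k$ and $K$ the least and the greatest finite values of $\nu$.

We shall see that these numbers exist, and that $k$ is the *multiplicity* of the solution, that is, the degree of the lowest nonzero Taylor form of $F$. The nondegeneracy condition of ⁽¹⁾ forces $K=k$. For the gradient of $y^2+z^4$ we have $k=1$, $K=3$.

In the rest of this section $F$ is of type (A). We show that it has a weighted homogeneous principal part. For convex functions of finite type this is due to H. Schulz ⁽⁸⁾. The argument below needs no potential.

**Lemma 1.** *Let $G$ be analytic and sectorial in a convex domain $U\ni0$, with $G(0)=0$. Then $(G(x),x)=0$ implies $G(x)=0$, and the zero set of $G$ is the intersection of $U$ with a subspace.*

**Proof.** Suppose $(G(x)-G(x'),h)=0$, where $h=x-x'$. The nonnegative function $(G'h,h)$ has zero integral over the segment $[x',x]$. By (5), $G'h=0$ there, so $G$ is constant on the segment. This proves the first assertion and shows that the zero set is convex. It therefore has interior points in its linear span, and analyticity gives the second assertion. ∎

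**Lemma 2.** *Let $e_1,\dots,e_p$ be linearly independent, and let $d_i>0$ satisfy $d_i(\nu(e_i)+1)\ge1$. Then every monomial $u^\beta$ occurring in $\Phi_i(u)=(F(\sum_l u_le_l),e_i)$ satisfies*

$$d_i+\sum_l\beta_ld_l\ge1. \tag{6}$$

**Proof.** Suppose that the least value $\sigma$ of the left side, over all $i$ and all such monomials, is less than $1$. With $\Delta=\operatorname{diag}(d_i)$, put

$$G(u)=\lim_{\varepsilon\to0}\varepsilon^{-\sigma}\varepsilon^{\Delta}\Phi(\varepsilon^{\Delta}u).$$

This is a nonzero polynomial operator, sectorial in all of $\mathbb R^p$. A pure power $u_i^j$ in $\Phi_i$ has $j\ge\nu(e_i)$, so it disappears in the limit. Thus $(G(u),u)=0$ on every coordinate axis. By Lemma 1, $G\equiv0$, a contradiction. ∎

Apply Lemma 2 to two vectors with equal weights $1/(j+1)$. It shows that $H_j=\{v:\nu(v)\ge j\}\cup\{0\}$ is a subspace. These subspaces decrease from $H_1=\mathbb R^N$ to a subspace $Z$, which by Lemma 1 is the solution set of (1) near $0$. Since $Z\neq\mathbb R^N$, the numbers $k$ and $K$ exist.

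Let $E_j=H_j\ominus H_{j+1}$. Define the symmetric operator $D$ to be $1/(j+1)$ on $E_j$ and $0$ on $Z$, and put

$$B=D(I-D),\qquad W(x)=(F(x),Bx),\qquad d=\frac1{k+1},\qquad d'=\frac1{K+1}.$$

We write $x=y+z$ with $y\perp Z$, $z\in Z$.

Use Lemma 2 in an orthonormal eigenbasis of $D$, giving the vectors of $Z$ a positive weight that then tends to zero. It follows that the expansion of

$$F_\varepsilon(x)=\varepsilon^{-1}\varepsilon^{D}F(\varepsilon^Dx)$$

contains only nonnegative powers of $\varepsilon$. Hence $F_\varepsilon$ converges in $C^1$ as $\varepsilon\to0$, for $y$ in any bounded set and $z$ small. Let $G(y)$ be the component in $Z^\perp$ of the limit at $z=0$. It is a sectorial polynomial operator in $Z^\perp$, and $G(\varepsilon^Dy)=\varepsilon^{I-D}G(y)$. Differentiation at $\varepsilon=1$ gives $G'(y)Dy=(I-D)G(y)$.

**Lemma 3.** *For $y\ne0$ we have $G(y)\neq0$ and*

$$W_0(y):=(G(y),By)=(G'(y)Dy,Dy)>0.$$

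**Proof.** The zeros of $G$ form a subspace invariant under $\varepsilon^D$, which is therefore the sum of its intersections with the $E_j$. For $0\ne v\in E_j$, the function $(G(sv),v)$ is the term of degree $j=\nu(v)$ in $(F(sv),v)$, so it is nonzero. Thus $G$ vanishes only at $0$. If $W_0(y)=0$, then (5) gives $G'(y)Dy=0$, whence $G(y)=0$ and $y=0$. ∎

For $x=\varepsilon^D\hat x$ we have

$$F(x)=\varepsilon^{I-D}F_\varepsilon(\hat x),\qquad F'(x)=\varepsilon\,\varepsilon^{-D}F_\varepsilon'(\hat x)\,\varepsilon^{-D},\qquad W(x)=\varepsilon\,(F_\varepsilon(\hat x),B\hat x). \tag{7}$$

For $y\neq0$, define $\rho=\rho(x)$ by $\|\rho^{-D}y\|=1$, and take $\varepsilon=\rho$ in (7). Lemma 3 and compactness of the unit sphere give, near $0$,

$$\begin{gathered}
c\rho\le W\le C\rho,\qquad c\rho^{1-d'}\le\|F\|\le C\rho^{1-d},\qquad \rho^{d}\le\|y\|\le\rho^{d'},\\
\|F'\|\le C\rho^{1-2d},\qquad \|F_Z\|\le C\rho,
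\end{gathered} \tag{8}$$

where $F_Z$ is the component of $F$ in $Z$. In particular $\|F\|\le C\|y\|^k$, so $k$ is indeed the multiplicity.

**2.** The next inequality bounds the denominator in (2) from below.

**Theorem 1.** *Let $F$ be admissible with angle $\theta$, and let $A>(1-d)^{-2}\cos^{-2}\theta$. Then, in some neighborhood of $0$, the estimates (8) hold and*

$$\|F(x)\|^4\le A\,W(x)\,(F'(x)F(x),F(x)). \tag{9}$$

*Consequently (4) holds there with $m=2K/(3K-1)$.*

**Proof.** We use the curve selection lemma ⁽⁹⁾: if $0$ is a limit point of a set defined by a strict analytic inequality, then there is an analytic arc $x(s)$, $x(0)=0$, lying in this set for small $s>0$.

Let $F$ be of type (A), and suppose that (9) fails along such an arc. Then $F\ne0$ on the arc, so $y(s)\not\equiv0$. In an eigenbasis of $D$, let $a_i$ be the order of $y_i(s)$ and $d_i$ the corresponding eigenvalue. Put $a=\min a_i/d_i$ and $\varepsilon=s^a$, and let a dot denote $\varepsilon\,d/d\varepsilon$. Comparing leading terms in each coordinate, we obtain, as $s\to0$,

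$$\varepsilon^{-D}y\to\bar y\ne0,\qquad \varepsilon^{-D}\dot y\to D\bar y,\qquad z\to0,\qquad \dot z\to0 .$$

By (7) and Lemma 3, both $(F'\dot x,\dot x)/\varepsilon$ and $W/\varepsilon$ tend to $W_0(\bar y)>0$. Hence

$$(F'\dot x,\dot x)=(1+o(1))\,W.$$

Since $F(x(s))$ is analytic in $s$, we have $\|F\|\sim c\,\varepsilon^b$ for some $b$, and

$$(F'\dot x,F)=(\dot F,F)=(b+o(1))\|F\|^2.$$

The first formula in (7) gives $b\ge1-d$. Now apply (5) with $h=\dot x$, $v=F$:

$$(b+o(1))^2\cos^2\theta\,\|F\|^4\le(1+o(1))\,W\,(F'F,F).$$

Thus (9) holds on the arc for small $s$, a contradiction.

By (8), $W\le C\rho\le C\|F\|^{1+1/K}$. Therefore $(F'F,F)\ge c\|F\|^{3-1/K}$, which is (4) with the stated $m$.

Now let $F$ be of type (B). For a large integer $M$, let $P$ be the Taylor polynomial of $F$ of degree $2M+1$, plus $\|x\|^{2M}x$. Then $P'-F'$ is the sum of a symmetric matrix $\ge\|x\|^{2M}I$ and a remainder $O(\|x\|^{2M+1})$. So $P$ is of type (A), with any prescribed angle $\theta'>\theta$, in a sufficiently small neighborhood.

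For $2M>L$ the operators $P$ and $F$ have the same function $\nu$. This defines $D,k,K$ for $F$, and $Z=\{0\}$. By what has been proved, $\|P\|$, $(P,Bx)$ and $(P'P,P)$ are at least $c\|x\|^{3K}$. They differ from the corresponding quantities for $F$ by $O(\|x\|^{2M})$, and also $\|P'-F'\|=O(\|x\|^{2M})$. Taking $2M>3K$ and $\theta'$ close to $\theta$, we transfer (8) and (9) to $F$. ∎

Theorem 2 of ⁽¹⁾ now shows that the trajectories (3) starting near $0$ converge to solutions at the rate $e^{-t/K}$, with no nondegeneracy assumption.

**3.** We turn to the discrete process.

**Theorem 2.** *Let $F$ be admissible with angle $\theta$, and let*

$$0<\tau<4k\cos^2\theta.$$

*Given a neighborhood $U$ of $0$, for all $x^0$ sufficiently close to $0$ the process (2) is well defined, remains in $U$, and converges to a solution $\xi$ of (1). If $K=k$, the convergence is geometric. If $K>k$, then*

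$$\|x^n-\xi\|\le C\,n^{-\frac{k+1}{2(K-k)}}. \tag{10}$$

**Proof.** By (9), the denominator in (2) is positive wherever $F\ne0$. We measure the error by

$$V(x)=(Bx,x),$$

which is equivalent to $\|y\|^2$. The weights in $B$ are chosen so that the first-order change of $V$ is exactly the quantity $W$ in (9).

Since $d\le1/2$, we have $\|B\|=d(1-d)$. By (9), $\alpha\|F\|^2\le\tau AW/2$. Hence, for $x^+=x-\alpha F(x)$,

$$V(x^+)=V(x)-2\alpha W+\alpha^2(BF,F)\le V(x)-\Big(2-\frac\tau2A\,d(1-d)\Big)\alpha W.$$

As $A$ decreases to $(1-d)^{-2}\cos^{-2}\theta$, the bracket tends to $2-\tau/(2k\cos^2\theta)>0$. Fix $A$ for which it is positive. Then (8) gives

$$V(x)-V(x^+)\ge c\,\alpha\rho,\qquad \|z^+-z\|=\alpha\|F_Z\|\le C_1\big(V(x)-V(x^+)\big). \tag{11}$$

So the sets $\{\|z\|+C_1V\le\delta\}$ are invariant for small $\delta$. They form a base of neighborhoods of $0$.

Next, $\alpha\ge\tau/(2\|F'\|)\ge c\rho^{2d-1}$ and $V\le\rho^{2d'}$. Therefore

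$$V(x^+)\le V(x)-c\,V(x)^{(K+1)/(k+1)}.$$

It follows that $V(x^n)$ decays geometrically if $K=k$, and is $O(n^{-(k+1)/(K-k)})$ if $K>k$. By (11), $z^n$ converges to some $\xi\in Z$, with $\|z^n-\xi\|\le C_1V(x^n)$. ∎

In particular, *Kantorovich's method ($\tau=2$) converges locally at every minimum point of every convex analytic function on $\mathbb R^N$*, without a line search or any safeguard.

**Remark 1.** Newton's method has no such property. Let $a$ be the positive root of $40a^2-96\sqrt7\,a-672=0$, and let $F$ be the gradient of $y^4+ay^2z^4+z^8$ in the plane. The diagonal entries of $F'$ are nonnegative, and

$$\det F'=16az^2(3y^2-\sqrt7z^4)^2,$$

so the polynomial is convex. On the curve $3y^2=\sqrt7z^4\ne0$, the range of $F'$ is spanned by $F'Dx=(I-D)F$, where $D=\operatorname{diag}(1/4,1/8)$. Both components of $F$ are nonzero there, so $F$ is not in this range. Thus Newton's equation is unsolvable at points arbitrarily close to the minimum.

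**Remark 2.** The proof of Theorem 2 uses only that the step lies between $c/\|F'\|$ and the value in (2). The minimal-residual process (16) of ⁽¹⁾ has the step $(F'F,F)/\|F'^*F\|^2$. By (5) and the Cauchy–Schwarz inequality, this lies between $\cos^2\theta/\|F'\|$ and $\|F\|^2/(F'F,F)$. The conclusion therefore holds for that process whenever $2k\cos^2\theta>1$.

**4.** We now show that the bound on $\tau$ is exact in the potential case and in the case $k=1$.

**Theorem 3.** *1) Let $F$ be any admissible operator with $\theta=0$, and let $\tau>4k$. Then there is a point $x_*$, not a solution, through which the process (2) passes from starting points arbitrarily close to $0$. Thus the solution $0$ is unstable.*

*2) For every $\theta\in[0,\pi/2)$ there is a linear admissible operator with angle $\theta$ in $\mathbb R^2$ for which, if $\tau\ge4\cos^2\theta$, the process (2) does not converge to the solution from any $x^0\ne0$.*

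**Proof.** 1) The lowest Taylor form $F_k$ of $F$ is the gradient of a nonzero form of degree $k+1$. Let $e$ maximize the modulus of that form on the unit sphere. Then $F_k(e)=\lambda e$ with $\lambda\neq0$, and $F_k'(e)e=k\lambda e$.

Put $x=s(e+w)$ with $w\perp e$. The functions $s^{-k}F(x)$ and $s^{1-k}F'(x)$ are smooth in $(s,w)$ near $(0,0)$. Hence one step of (2) has the form $x^+=s\Psi(s,w)$, where $\Psi$ is smooth and

$$\Psi(0,0)=\mu e,\qquad \mu=1-\frac{\tau}{2k}<-1.$$

In the coordinates $(s,w)$, the step therefore extends to a smooth map with fixed point $(0,0)$, and $s^+=s\,(\Psi,e)$. The functional $s$ is a left eigenvector of the linearization, with eigenvalue $\mu$. So it does not vanish identically on the spectral subspace $E^u$ of the eigenvalues of modulus greater than $1$.

We apply the unstable manifold theorem (⁽¹⁰⁾, Theorem 5.1), which requires neither invertibility nor the absence of eigenvalues on the unit circle. It gives a $C^1$ manifold through the fixed point, tangent to $E^u$, each point of which has a sequence of successive preimages tending to the fixed point.

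Choose on this manifold a point near $(0,0)$ with $s\ne0$, and let $x_*=s(e+w)$. Then $F(x_*)\neq0$. All the preimages also have $s\ne0$, since the hyperplane $s=0$ is invariant. They give the required starting points.

2) Identify $\mathbb R^2$ with $\mathbb C$ and take $F(x)=e^{i\theta}x$. Then

$$|x^{n+1}|^2=\Big(1-\tau+\frac{\tau^2}{4\cos^2\theta}\Big)|x^n|^2,$$

and the factor is at least $1$. ∎

**5.** The trajectories (3) converge exponentially for every admissible operator. The Euler scheme does not inherit this property, however small $\tau$ is.

**Theorem 4.** *Let $k$ be odd, let $r\ge2$ be an integer, and let $F$ be the gradient of the convex polynomial*

$$q^{(k+1)/2},\qquad q=\frac{y^2}{2}+\frac{z^{2r}}{2r},\qquad (y,z)\in\mathbb R^2,$$

*so that $K+1=r(k+1)$. For every $\tau\in(0,4)$ there are starting points arbitrarily close to $0$ for which*

$$\|x^n\|\ge c\,n^{-\frac{k+1}{2(K-k)}}\qquad(n\ge1).$$

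*Thus the exponent in (10) is attained.*

**Proof.** We construct a zigzag orbit, modeled on the orbits with constant step known for quadratic functions (see, for example, ⁽¹¹⁾). For $z>0$ put

$$w=\frac{|y|}{z^{2r-1}},\qquad \varepsilon=z^{2r-2},\qquad \omega=\frac\tau2,\qquad b=r(k-1).$$

One step of (2) is $x^+=x-a\nabla q$, where

$$a=\frac{\omega\,\|\nabla q\|^2}{(q''\nabla q,\nabla q)+\frac{k-1}{2}\|\nabla q\|^4/q}
=\frac{\omega(1+w^2)}{w^2+\varepsilon\,[\,2r-1+b(1+w^2)^2\,]+O(\varepsilon^2)},$$

uniformly for $w$ in compact subsets of $(0,\infty)$. Hence

$$z^+=z(1-a\varepsilon),\qquad w^+=w\,|1-a|\,(1-a\varepsilon)^{1-2r}.$$

Suppose that $z^0$ is small and $w$ stays in such a compact set. Then $1/\varepsilon$ grows at each step by an amount between two positive constants. So $z^n\asymp n^{-1/(2r-2)}$, which is the asserted rate. It remains to find such an orbit.

At $\varepsilon=0$ the map is $w^+=|\omega/w-(1-\omega)w|$. It has the fixed point $w_*=\sqrt{\omega/(2-\omega)}$, with derivative $\tau-3$ there.

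*Case $2<\tau<4$.* A small interval $I$ about $w_*$ is mapped strictly into itself. This remains true for small $\varepsilon$.

*Case $0<\tau<2$.* Each endpoint of a small interval $I$ about $w_*$ is mapped beyond the opposite endpoint, and again this remains true for small $\varepsilon$. So every arc crossing the strip $\{w\in I,\ 0<z\le z^0\}$ contains a subarc whose image is another such arc. Starting from the segment $z=z^0$, we obtain nested compact subarcs. A common point of them gives the orbit.

*Case $\tau=2$.* With $t=\ln w$, the formulas above give

$$t^+=-t-b\,\varepsilon\,h(t)+O(\varepsilon^2),\qquad h(t)=8e^t\cosh^3t .$$

If $b=0$, start from $t=0$. As long as $|t|\le1$, the sum of the terms $O(\varepsilon^2)$ is bounded by a constant times the initial $\varepsilon$. So $|t|\le1$ holds at all steps when $z^0$ is small.

If $b>0$, two steps send $t$ to $t+b\varepsilon(h(t)-h(-t))+O(\varepsilon^2)$. This moves both endpoints of $[-1,1]$ outward, and the argument with nested arcs applies to the double step. ∎

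**6.** In Theorem 2, sectoriality cannot be replaced by strict monotonicity, and the growth condition in (B) cannot be omitted. Nor does the theorem extend, as stated, to the Hilbert spaces considered in ⁽¹⁾.

**Theorem 5.** *In each of the following classes there is an operator whose only zero is $0$, and a sequence of starting points tending to $0$, along which the length of the first step of (2) tends to infinity for every $\tau>0$:*

1. *strictly monotone polynomial operators in $\mathbb R^2$;*
2. *derivatives of strictly convex $C^\infty$ functions on $\mathbb R$;*
3. *gradients of strictly convex continuous polynomials of degree four on $\ell^2$.*

**Proof.** 1) On $\mathbb C=\mathbb R^2$ take $F(x)=ix+|x|^2x$. Then $|F|\ge|x|$ and

$$|x|^2|h|^2\le(F'h,h)\le3|x|^2|h|^2.$$

The step has length at least $\tau/(6|x|)$.

2) Take

$$F(x)=\int_0^xe^{-1/s^2}\big(\sin^2(1/s)+e^{-1/s^2}\big)\,ds.$$

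At $x=1/(\pi j)$ we have $F'(x)=e^{-2/x^2}$. Integration over $[x-x^3,\,x-x^3/2]$ gives $F(x)\ge cx^5e^{-1/x^2}$. Hence $F/F'\to\infty$ along these points.

3) Take the operator with coordinates

$$F_j(x)=(x_j-j^{-1})^3+j^{-3}+j^{-4}x_j.$$

At $x=e_j/j$ only the $j$-th coordinate of $F$ is nonzero. It exceeds $j^{-3}$, while its derivative is $j^{-4}$. The step has length at least $\tau j/2$. ∎

**7.** Three cases are not decided here: the borderline value $\tau=4k$ for potential operators; whether $4k\cos^2\theta$ is best possible when both $k>1$ and $\theta>0$; and whether the exponent in (10) is attained when $\tau\ge4$ or when $k+1$ does not divide $K+1$.
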